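\documentclass[a4paper,11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{An online coloring algorithm that is optimal\\
for both interval graphs and unit interval graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Kierstead-Trotter algorithm colors every interval graph $G$ online with at most
$3\omega(G)-2$ colors, and {\sc First-Fit} colors every unit interval graph with at most
$2\omega(G)-1$ colors, where $\omega(G)$ is the clique number. Both bounds are optimal for
deterministic algorithms that receive the graph without an interval representation.
However, each of the two algorithms is far from optimal on the other class.
We give a single deterministic algorithm that attains both bounds exactly.
It needs no knowledge of the class, the clique number, or a representation.
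On every interval graph it also uses at most $2\omega(G)-1+8\kappa(G)$ colors, where
$\kappa(G)$ is the largest size of a clique consisting of centers of induced claws.
In the same model, a linear dependence on $\kappa(G)$ is necessary.
\end{abstract}

\section{Introduction}\label{sec:intro}

Online interval coloring models the assignment of channels to reservations that arrive one
at a time. The vertices of an interval graph $G=(V,E)$ are presented in an arbitrary order,
each together with its edges to the earlier vertices. An online algorithm has to color each
vertex on arrival, irrevocably, so that adjacent vertices get different colors. It aims to
use few colors compared with the offline optimum, which equals the clique number
$\omega(G)$. We call $G$ a \emph{unit interval graph} if it can be represented by closed
intervals of length one.

Throughout the paper, algorithms are deterministic. Unless we say otherwise, they see only
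the graph and not an interval representation. Any upper bound in this model remains valid
when the intervals are shown.

\medskip
{\bf Previous Results and Our Results.}~
The best possible guarantee is known for each of the two classes. For interval graphs it is
$3\omega(G)-2$, and it is attained by the algorithm of Kierstead and Trotter~\cite{KT1981}.
For unit interval graphs it is $2\omega(G)-1$. This bound is attained by
{\sc First-Fit}~\cite{CS1988,EL2005}, and the matching lower bound is due to
Micek~\cite{M2008} (see~\cite{BFKKMM2012}).

Neither algorithm can take the place of the other. Kierstead, Smith and
Trotter~\cite{KST2016} proved that the worst-case ratio of {\sc First-Fit} on interval graphs
is at least $5$. Araki and Kobayashi~\cite{AK2016} proved that the Kierstead-Trotter
algorithm can use as many as $3\omega(G)-3$ colors on unit interval graphs, so it gains only
one color from the restriction. To get the best guarantee from these algorithms, one must
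therefore know the class of the input before the first vertex arrives. Running
{\sc First-Fit} while the graph is a unit interval graph, and then switching to the
Kierstead-Trotter algorithm with fresh colors, gives only the bound $5\omega(G)-3$.

We show that this advance knowledge is not worth even one color. We design an algorithm,
called {\sc Borrow}, that uses at most $3\omega(G)-2$ colors on every interval graph and at
most $2\omega(G)-1$ colors on every unit interval graph (Theorem~\ref{thm:main}).
The worst cases compare as follows, where $\omega=\omega(G)$.

\begin{center}
\begin{tabular}{l|c|c}
 & unit interval graphs & interval graphs\\ \hline
{\sc First-Fit} & $2\omega-1$ & ratio at least $5$\\
Kierstead-Trotter & $3\omega-3$ \ (for $\omega\ge 3$) & $3\omega-2$\\
{\sc Borrow} (this paper) & $2\omega-1$ & $3\omega-2$\\ \hline
lower bound for any algorithm & $2\omega-1$ & $3\omega-2$
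\end{tabular}
\end{center}

\noindent
To our knowledge, no earlier algorithm was known even to combine asymptotic ratio $3$ on
interval graphs with some asymptotic ratio below $3$ on unit interval graphs.

The better guarantee is not lost as soon as the input leaves the smaller class.
Call a vertex a \emph{claw center} if it has three pairwise nonadjacent neighbors.
By a theorem of Roberts~\cite{R1969}, the unit interval graphs are exactly the interval
graphs without claw centers. On an arbitrary interval graph, {\sc Borrow} gives one of the
colors $1,\dots,2\omega(G)-1$ to every vertex that is not a claw center when it arrives.
Let $\kappa(G)$ be the largest size of a clique consisting of claw centers, with
$\kappa(G)=0$ if there are none. We prove that {\sc Borrow} uses at most
\[
  2\omega(G)-1+\min\{\omega(G)-1,\ 8\kappa(G)\}
\]
colors (Theorem~\ref{thm:kappa}). Conversely, for all $1\le k\le w$, every algorithm can be
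forced to use $2w+k-2$ colors on an interval graph with $\omega(G)\le w$ and
$\kappa(G)\le k$ (Theorem~\ref{thm:lower}). Thus the dependence on $\kappa(G)$ has the right
order, although we do not determine its best coefficient.

We keep the partition of the vertices into levels introduced by Kierstead and Trotter.
The new ingredient is a way of sharing colors between levels. A vertex that would need the
third color of its level may take \emph{any} available color from the lower levels. We show
that every later conflict caused by this choice can be resolved with the first two colors of
its level (Lemma~\ref{lem:stage}).

\medskip
{\bf Related Results.}~
{\sc First-Fit} uses at most $8\omega(G)$ colors on interval graphs~\cite{NB2008,PRV2011}.
A recent preprint of Maghrebi~\cite{M2026} lowers the coefficient to $3+2\sqrt2$, and this
carries over to our coefficient of $\kappa(G)$.
The lower bound $3\omega(G)-2$ holds even when the intervals are shown to the
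algorithm~\cite{CS1988}. When unit intervals are shown, Epstein and Levy~\cite{EL2005} proved
a lower bound of $\lfloor 3\omega(G)/2\rfloor$, which Curbelo~\cite{C2026} raised to
$\lfloor(8\omega(G)+1)/5\rfloor$. In that variant {\sc Borrow} matches the guarantee of
{\sc First-Fit}, but we make no claim of optimality.
Other classes between unit and general intervals have been defined by restricting lengths.
Chybowska-Sok\'o{\l} et al.~\cite{CGJMP2024} obtained asymptotic ratio $1+\sigma$ for
intervals that are shown to the algorithm and have lengths in a known range $[1,\sigma]$,
for rational $\sigma$. Curbelo~\cite{C2024} proved lower bounds for graphs that can be
represented with bounded lengths or with two lengths.

\section{The algorithm {\sc Borrow}}\label{sec:alg}

The algorithm assigns to each arriving vertex $v$ a positive integer $\ell(v)$, its
\emph{level}. We write
\[
  V_d=\{v\in V\mid \ell(v)\le d\}.
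\]
Our rule for the levels is the recursive form of the Kierstead-Trotter rule
(see~\cite{BFKKMM2012}), which keeps the clique number of every $V_d$ at most $d$.
It takes one more than the largest index at which $v$ is blocked by a clique. The
formulation in~\cite{AK2016} instead takes the smallest index at which $v$ is not blocked.

There are \emph{main colors} $1,2,3,\dots$ and \emph{reserve colors} $r_1,r_2,r_3,\dots$.
For $d\ge1$ let
\[
  C_d=\{1,\dots,2d-1\}\cup\{r_1,\dots,r_{d-1}\},
\]
so that $|C_d|=3d-2$. For each $d$ the algorithm maintains an auxiliary coloring $\varphi_d$
of $V_d$. When $v$ arrives, we say that a color $x$ is \emph{$d$-free} for $v$ if no earlier
neighbor $u\in V_d$ of $v$ has $\varphi_d(u)=x$.

\medskip
\noindent\rule{\textwidth}{0.5mm}\\
{\bf Algorithm} {\sc Borrow}\\[-2mm]
\rule{\textwidth}{0.1mm}\\
On the arrival of a vertex $v$, do the following.
\begin{description}
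\item[Step 1:] Find the largest $d\ge0$ such that $v$ has $d$ pairwise adjacent earlier
neighbors in $V_d$. Set $\ell(v):=d+1$, and write $j=\ell(v)$.
\item[Step 2:] If $j=1$, set $\varphi_1(v):=1$. Otherwise let $\varphi_j(v)$ be the first
$j$-free color in the list
\[
  2j-2,\ 2j-1,\quad 1,\ 2,\ \dots,\ 2j-3,\quad r_1,\ r_2,\ \dots
\]
\item[Step 3:] For $d=j+1,j+2,\dots$, let $\varphi_d(v)$ be the first $d$-free color in the
list
\[
  \varphi_{d-1}(v),\quad 2d-2,\ 2d-1.
\]
\item[Step 4:] Color $v$ with $\varphi_D(v)$, where $D$ is the largest level assigned so far,
including that of $v$.
\end{description}
\vspace{-3mm}
\rule{\textwidth}{0.1mm}
\medskip

The main point of the analysis is that the list in Step~3 always contains a $d$-free color.
We will also see that $\varphi_d(v)=\varphi_D(v)$ for all $d\ge D$, so Step~3 only has to be
carried out up to $d=D$. Since maximum cliques of interval graphs can be found in polynomial
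time, the algorithm runs in polynomial time.

\section{Analysis}\label{sec:analysis}

We begin with the upper bounds. Fix a nonempty interval graph $G$ and an arrival order.
For the analysis only, fix a representation of $G$ by closed intervals, and identify each
vertex with its interval.

The levels do not depend on the colors. By Step~1, each vertex $v$ has a set
$W(v)\subseteq V_{\ell(v)-1}$ of $\ell(v)-1$ pairwise adjacent earlier neighbors.
Pairwise intersecting intervals have a common point. We choose a point $p(v)$ common to all
intervals of $W(v)\cup\{v\}$ and call it the \emph{witness} of $v$.

\begin{lemma}\label{lem:level}
Every level is at most $\omega(G)$, and the following hold for each $d\ge1$.
\begin{enumerate}
\item[(a)] $V_d$ contains no clique of size $d+1$.
\item[(b)] If $\ell(v)=d$ and a vertex $u\in V_d\setminus\{v\}$ contains $p(v)$, then $u$
arrives before $v$ and $\ell(u)<d$.
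\end{enumerate}
\end{lemma}

\begin{proof}
The set $W(v)\cup\{v\}$ is a clique of size $\ell(v)$, so $\ell(v)\le\omega(G)$.
If $V_d$ contained a clique of size $d+1$, then Step~1 would have given its last vertex a
level of at least $d+1$. This proves (a). In (b), the set $W(v)\cup\{v,u\}$ is a clique in
$V_d$. By (a) it has at most $d$ vertices, so $u\in W(v)$.
\end{proof}

Fix $d\ge2$. By Lemma~\ref{lem:level}(b), the vertices of level $d$ have distinct witnesses.
Removing all these witnesses from the real line leaves disjoint open intervals, which we
call \emph{gaps}. A \emph{bridge} is a vertex of level $d$ that has two earlier neighbors of
level $d$. The \emph{gaps of a bridge} $b$ are the two gaps with endpoint $p(b)$.

Part (a) of the next lemma is the observation behind the Kierstead-Trotter bound.
Parts (b) and (c) say that a bridge confines its later neighbors in $V_d$ to a region of its
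own.

\begin{lemma}\label{lem:gap}
The following hold for each $d\ge2$.
\begin{enumerate}
\item[(a)] A vertex $u$ of level $d$ meets a gap only if $p(u)$ is an endpoint of that gap.
The witnesses of two adjacent vertices of level $d$ are the endpoints of one gap.
In particular, each vertex of level $d$ has at most two neighbors of level $d$.
\item[(b)] No gap is a gap of two different bridges.
\item[(c)] If $u\in V_d$ is adjacent to a bridge $b$ and arrives after $b$, then $u$ is
contained in a gap of $b$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:level}(b), an interval $u$ of level $d$ contains $p(u)$ and no witness of
another vertex of level $d$. This gives the first assertion of (a). It also shows that a
common point of two intervals of level $d$ lies in a gap. Their witnesses must then be the
two endpoints of that gap, and (a) follows.

Let $b$ be a bridge. By (a), we can name its two neighbors of level $d$ as $b^-$ and $b^+$ so
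that the gaps of $b$ are
\[
  \bigl(p(b^-),p(b)\bigr)\quad\text{and}\quad\bigl(p(b),p(b^+)\bigr).
\]
Both $b^-$ and $b^+$ arrive before $b$. Thus, for either gap, $b$ is the later of the two
vertices of level $d$ whose witnesses bound it. This proves (b).

The interval $b$ is contained in $(p(b^-),p(b^+))$, so a vertex $u$ as in (c) meets this open
interval. Since $u$ arrives after $b^-$, $b$ and $b^+$, Lemma~\ref{lem:level}(b) shows that
it contains none of $p(b^-)$, $p(b)$ and $p(b^+)$. Hence it lies inside one of the two gaps.
\end{proof}

We keep the notation $b^-$ and $b^+$. The next lemma is the core of the analysis.

\begin{lemma}\label{lem:stage}
For every $d\ge1$, the map $\varphi_d$ is well defined and is a proper coloring of $V_d$ with
colors from $C_d$. Moreover, if $d\ge2$, $v\in V_{d-1}$ and
$\varphi_d(v)\ne\varphi_{d-1}(v)$, then $v$ has an earlier neighbor of level $d$.
\end{lemma}

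\begin{proof}
The map $\varphi_d$ is determined by the input, the levels and $\varphi_{d-1}$, so we can use
induction on $d$. The case $d=1$ holds because $V_1$ is independent by
Lemma~\ref{lem:level}(a).

Let $d\ge2$, and suppose that $\varphi_{d-1}$ is a proper coloring of $V_{d-1}$ with colors
from $C_{d-1}$. Put $N=\{2d-2,2d-1\}$. Then $C_d$ is the disjoint union of $C_{d-1}$, $N$ and
$\{r_{d-1}\}$. Call a vertex $b$ of level $d$ a \emph{borrower} if $\varphi_d(b)\notin N$.
Call a vertex $u\in V_{d-1}$ \emph{displaced} if $\varphi_d(u)\ne\varphi_{d-1}(u)$.
By Step~3, a vertex $u\in V_{d-1}$ has $\varphi_d(u)\in N$ if it is displaced, and
$\varphi_d(u)\in C_{d-1}$ otherwise.

We go through the vertices of $V_d$ in order of arrival. We show that each receives a
$d$-free color from $C_d$ and that two invariants are preserved.
\begin{enumerate}
\item[(I1)] Every borrower $b$ is a bridge, and $\{\varphi_d(b^-),\varphi_d(b^+)\}=N$.
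\item[(I2)] Every displaced vertex $u$ is adjacent to an earlier borrower $b$ with
$\varphi_d(b)=\varphi_{d-1}(u)$.
\end{enumerate}
These statements imply the lemma. Note that in (I2) the interval $u$ is contained in a gap of
$b$, by (I1) and Lemma~\ref{lem:gap}(c). Let $v\in V_d$, and assume that the statements hold
for all earlier vertices of $V_d$.

\smallskip
\emph{Case 1: $\ell(v)=d$.}
Any earlier displaced vertex lies in a gap of an earlier borrower $b$.
By Lemma~\ref{lem:gap}(a), the only vertices of level $d$ that can meet a gap of $b$ are
$b^-$, $b$ and $b^+$, and all three arrive before $v$. Thus $v$ has no earlier displaced
neighbor. Consequently, every earlier neighbor $u\in V_{d-1}$ of $v$ has
$\varphi_d(u)\in C_{d-1}$.

If a color of $N$ is $d$-free for $v$, then Step~2 chooses such a color, and $v$ is not a
borrower. Otherwise the two colors of $N$ occur on two earlier neighbors of $v$ of level $d$.
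Then $v$ is a bridge and satisfies (I1). By Lemma~\ref{lem:gap}(a), it has no further
neighbor of level $d$. Hence $r_{d-1}$ is $d$-free for $v$, and Step~2 chooses a color from
$C_d$.

\smallskip
\emph{Case 2: $\ell(v)<d$.}
Let $x=\varphi_{d-1}(v)\in C_{d-1}$. If $x$ is $d$-free for $v$, then $\varphi_d(v)=x$ and
$v$ is not displaced. So suppose that an earlier neighbor $b\in V_d$ of $v$ has
$\varphi_d(b)=x$.

If $b$ were in $V_{d-1}$, it would not be displaced, because $x\notin N$. Then
$\varphi_{d-1}(b)=x=\varphi_{d-1}(v)$, although $\varphi_{d-1}$ is proper.
Hence $b$ has level $d$ and is a borrower. This is the vertex required by (I2). It remains to
show that some color of $N$ is $d$-free for $v$.

By Lemma~\ref{lem:gap}(c), $v$ is contained in a gap $J$ of $b$. By symmetry we may assume
that $J=(p(b^-),p(b))$. Consider the color on the opposite side of the bridge,
\[
  y=\varphi_d(b^+)\in N.
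\]
Suppose that an earlier neighbor $u\in V_d$ of $v$ has $\varphi_d(u)=y$.
The only vertices of level $d$ that can meet $J$ are $b^-$ and $b$, and by (I1) neither has
color $y$. Thus $u\in V_{d-1}$, and $u$ is displaced.
By (I2), $u$ is contained in a gap of a borrower $b'$ with
$\varphi_d(b')=\varphi_{d-1}(u)$. This gap is $J$, since $u$ meets $v$ and distinct gaps are
disjoint. Lemma~\ref{lem:gap}(b) now gives $b'=b$, and therefore
\[
  \varphi_{d-1}(u)=\varphi_d(b)=x=\varphi_{d-1}(v).
\]
This contradicts the properness of $\varphi_{d-1}$. Hence $y$ is $d$-free for $v$, and Step~3
succeeds.
\end{proof}

The proof does not depend on which $d$-free color of $C_d\setminus N$ a borrower takes.
Step~2 uses this freedom to avoid the reserve colors.

\begin{lemma}\label{lem:reserve}
If $\varphi_d(v)=r_i$ for some $d\ge\ell(v)$, then $\varphi_{\ell(v)}(v)=r_i$, and $v$ has
three pairwise nonadjacent earlier neighbors.
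\end{lemma}

\begin{proof}
Step~3 either keeps a color or replaces it by a main color. So $v$ received $r_i$ in Step~2.
Let $j=\ell(v)$, and let $S$ be the set of earlier neighbors of $v$ in $V_j$. None of the
colors $1,\dots,2j-1$ was $j$-free for $v$, so $|S|\ge 2j-1$.

Suppose that $S$ contains no three pairwise nonadjacent vertices. Since interval graphs are
perfect, $S$ is then a union of two cliques. Each of them forms a clique in $V_j$ together
with $v$, so each has at most $j-1$ vertices by Lemma~\ref{lem:level}(a).
This gives $|S|\le 2j-2$, a contradiction.
\end{proof}

\begin{theorem}\label{thm:main}
For every nonempty interval graph $G$ and every arrival order, {\sc Borrow} produces a proper
coloring with at most $3\omega(G)-2$ colors. Every vertex that does not have three pairwise
nonadjacent earlier neighbors receives one of the colors $1,\dots,2\omega(G)-1$.
In particular, if $G$ is a unit interval graph, then {\sc Borrow} uses at most
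$2\omega(G)-1$ colors.
\end{theorem}

\begin{proof}
Write $\omega=\omega(G)$. By Lemma~\ref{lem:level}, $V_\omega=V$. Consider a vertex $v$ and
the value $D\le\omega$ used for it in Step~4. For $d>D$, no vertex of level $d$ arrives
before $v$, so $\varphi_d(v)=\varphi_{d-1}(v)$ by Lemma~\ref{lem:stage}. Hence the color of
$v$ is $\varphi_D(v)=\varphi_\omega(v)$.

The output of the algorithm is therefore $\varphi_\omega$. By Lemma~\ref{lem:stage}, this is
a proper coloring with colors from $C_\omega$, and $|C_\omega|=3\omega-2$.
The second assertion follows from Lemma~\ref{lem:reserve}. The third follows because a unit
interval graph has no claw center.
\end{proof}

We now bound the number of reserve colors in terms of $\kappa(G)$. Let $\Gamma(k)$ be the
largest number of colors that {\sc First-Fit} uses, over all interval graphs of clique number
at most $k$ and all arrival orders, and let $\Gamma(0)=0$. It is known that
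$\Gamma(k)\le 8k$~\cite{NB2008,PRV2011}. The merging of intervals in the next proof follows
an idea of Dujmovi\'c, Joret and Wood~\cite{DJW2012}.

\begin{theorem}\label{thm:kappa}
For every nonempty interval graph $G$ and every arrival order, the number of colors used by
{\sc Borrow} is at most
\[
  2\omega(G)-1+\min\{\omega(G)-1,\ \Gamma(\kappa(G))\}.
\]
In particular, it is at most $2\omega(G)-1+8\kappa(G)$.
\end{theorem}

\begin{proof}
The algorithm uses only colors from $C_{\omega(G)}$. So it suffices to show that
$i\le\Gamma(\kappa(G))$ whenever $r_i$ is used.

Let $X_i$ be the set of vertices that receive $r_i$ in Step~2. These sets are pairwise
disjoint. By Lemma~\ref{lem:reserve}, they consist of claw centers, and $X_i$ is nonempty if
$r_i$ is used. If $v\in X_i$ and $h<i$, then $r_h$ was not $\ell(v)$-free for $v$. So $v$ has
a neighbor $u$ with $\varphi_{\ell(v)}(u)=r_h$, and $u\in X_h$ by Lemma~\ref{lem:reserve}.

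The sets $X_i$ need not be independent, so we merge their overlapping members. Let $Y_i$ be
the family of connected components of the union of the intervals in $X_i$. Its members are
pairwise disjoint closed intervals, and each of them meets a member of $Y_h$ for every $h<i$.
Let $H$ be the intersection graph of the disjoint union of the families $Y_i$.

A point lying in $t$ intervals of $H$ lies in intervals from $t$ different sets $X_i$, and
hence in $t$ claw centers of $G$. Thus $\omega(H)\le\kappa(G)$. Now present $H$ to
{\sc First-Fit} in the order $Y_1,Y_2,\dots$. By induction on $i$, every member of $Y_i$
receives color $i$. Hence $X_i\ne\emptyset$ implies $i\le\Gamma(\kappa(G))$.
\end{proof}

We turn to the lower bound. We use the following theorem of Micek~\cite{M2008,BFKKMM2012}:
for every $w\ge1$, every deterministic online algorithm that sees only the graph can be
forced to use $2w-1$ colors on a unit interval graph of clique number at most $w$.
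Starting from this, we iterate the inductive step of Kierstead and Trotter~\cite{KT1981} and
keep track of the claw centers. Curbelo~\cite{C2024} combined the same two strategies for
graphs with restricted lengths.

\begin{theorem}\label{thm:lower}
Let $1\le k\le w$ be integers. For every deterministic online algorithm that sees only the
graph, there are an interval graph $G$ with $\omega(G)\le w$ and $\kappa(G)\le k$, and an
arrival order, on which the algorithm uses at least $2w+k-2$ colors.
\end{theorem}

\begin{proof}
We use induction on $k$. The case $k=1$ follows from Micek's theorem. Let $k\ge2$ and put
$m=2(w-1)+(k-1)-2$. We have to force $m+3$ colors. Every graph that arises below is an
interval graph with $\omega\le w$ and $\kappa\le k$, as we check at the end. So we may stop
as soon as $m+3$ colors have appeared. Suppose that this never happens.

After any fixed prefix of the input, the algorithm acts as an online algorithm on further
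vertices that have no edges to the prefix. By induction, we can therefore present
$4\binom{m+2}{m}+1$ disjoint interval graphs one after another, with no edges between them,
so that each has $\omega\le w-1$ and $\kappa\le k-1$ and receives at least $m$ colors.
By the pigeonhole principle, there is a set $C$ of $m$ colors that all occur on each of five
of these graphs, say $H_1,\dots,H_5$.

For $i=1,2,3$, present a vertex $z_i$ adjacent exactly to the vertices of $H_i$. These three
vertices receive colors outside $C$. At most two such colors are ever used, so after
renumbering we may assume that $z_1$ and $z_2$ have the same color.
Next present $z_4$, adjacent to $z_1$ and to all of $H_4$. Finally present $z_5$, adjacent to
$z_2$, to $z_4$ and to all of $H_5$. Then $z_1$, $z_4$ and $z_5$ have three different colors
outside $C$, a contradiction.

It remains to check the final graph, since all earlier graphs are induced subgraphs of it.
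Represent the path $z_1z_4z_5z_2$ and the vertex $z_3$ by intervals so that each $z_i$ has a
subinterval of positive length that meets no other $z_j$. Place a representation of $H_i$
inside this subinterval, and place the remaining graphs elsewhere. This shows that the graph
is an interval graph.

Every clique lies in one of the remaining graphs, lies in some $H_i$ together with $z_i$, or
consists of two of the vertices $z_i$. Hence the clique number is at most $\max\{w,2\}=w$.
A vertex of $H_i$ that is not a claw center in $H_i$ does not become one, because its only
new neighbor $z_i$ is adjacent to all of its other neighbors. Hence a clique of claw centers
has at most $\max\{(k-1)+1,\,2\}=k$ vertices.
\end{proof}

\end{document}
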